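\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Iteration Counts of the Threshold Jacobi Method]{Worst-Case Iteration Counts of the Threshold Jacobi Method for Dual Quaternion Hermitian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The accelerated Jacobi method of Chen and Zhang for dual quaternion Hermitian matrices rotates any off-diagonal entry whose standard part reaches a threshold. The threshold starts at $\delta$ and is multiplied $L$ times by $\rho<1$. The known iteration bound is $\|A\|_F^2/(2\delta^2)+n^2L/(2\rho^2)$, where $A$ is the standard part. In this paper, we study how far this bound can be improved. We show that the first term has the right order for every $n\ge4$. If each rotation uses the smaller angle and the first admissible entry in row-wise or column-wise order, then every matrix in a nonempty open set needs $\Omega(\delta^{-2})$ rotations as $\delta\to0$. For $n\ge9$, every fixed search order that restarts after each rotation has such a matrix. For $n=3$, the worst case of the first stage is only of order $\|A\|_F/\delta$. For the later stages, the worst case over all matrices and pivot choices is of order $n^2\min\{L,n\}/\rho^2$, provided that $n\ge4$, $\rho$ is sufficiently small in terms of $n$, and $L\le n/\rho$. The results assume exact arithmetic, and the lower bounds do not cover cyclic sweeps.
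\end{abstract}

\maketitle

\section{Introduction}

Dual quaternions represent rigid motions, and the eigenvalues of dual quaternion Hermitian matrices are used in multi-agent formation control \cite{QWL}. Qi and Luo \cite{QL} proved that such a matrix of order $n$ has $n$ eigenvalues, all of them dual numbers. Methods for computing them include the power method \cite{CQ}, the Rayleigh quotient iteration \cite{DWD}, and the Jacobi methods of Ding, Li and Wei \cite{DLW} and of Chen and Zhang \cite{CZ}.

To avoid searching for the largest off-diagonal entry, Algorithms 2 and 3 of \cite{CZ} accept any entry whose modulus reaches the current threshold. When none is left, the threshold is multiplied by $\rho\in(0,1)$. Let $A$ be the standard part of the input, $\delta$ the first threshold, and $L$ the number of later thresholds. The proof of \cite[Theorem 3.6]{CZ} bounds the number of rotations needed for $A$ by
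\begin{equation}\label{bound}
\frac{\|A\|_F^2}{2\delta^2}+\frac{n^2L}{2\rho^2}.
\end{equation}
This bound looks very pessimistic. It supposes that almost every pivot is comparable to the threshold, even while much larger entries are present. For fixed $n$, largest-entry pivoting reaches accuracy $\delta$ in $O(\log(\|A\|_F/\delta))$ rotations. One might expect a similar count from any reasonable implementation, at least when the eigenvalues are well separated.

Thresholds for real symmetric matrices go back to Pope and Tompkins \cite{PT}, who combined them with cyclic sweeps. For cyclic methods, Forsythe and Henrici \cite{FH} studied global convergence and its dependence on the rotation angles, Wilkinson \cite{W62} proved quadratic convergence, and Brodlie and Powell \cite{BP} reported a failure caused by rounding. Mascarenhas \cite{M} proved that the diagonal converges for arbitrary orderings. More recent papers treat random pivots \cite{DS}, the complexity of block methods \cite{DLSW}, and pivots chosen from perturbation bounds \cite{SN}. We know of no earlier lower bound that shows polynomial dependence on $1/\delta$ or $1/\rho$ in fixed dimension.

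We prove the following results, all in exact arithmetic.
\begin{itemize}
\item[(i)] Suppose that each rotation uses the smaller angle and the first admissible entry in row-wise or column-wise order. For every $n\ge4$, there is a nonempty open set of matrices, each of which needs $\Omega(\delta^{-2})$ rotations as $\delta\to0$. For $n=4$ their eigenvalues are well separated. For $n\ge9$, every fixed search order has a matrix with the same lower bound (Theorem \ref{main} and Corollary \ref{orders}).
\item[(ii)] Four is the smallest order at which this happens. For $n=3$, the worst case of the first stage over all matrices and pivot choices is of order $\|A\|_F/\delta$ (Theorem \ref{three}).
\item[(iii)] Let $n\ge4$, let $\rho$ be sufficiently small in terms of $n$, and let $L\le n/\rho$. The worst case of the later stages over all matrices and pivot choices is of order $n^2\min\{L,n\}/\rho^2$, with absolute constants (Theorem \ref{later}).
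\end{itemize}
Thus the first term of \eqref{bound} can be improved only by a constant factor when $n\ge4$. In the range of (iii), the factor $L$ in the second term can be replaced by $O(\min\{L,n\})$ and by nothing of smaller order.

In (i), the search restarts after every rotation. This is a direct implementation of the loop in \cite{CZ}, which does not specify the search. A cyclic sweep instead resumes the search at the last pivot, and we prove no lower bound for it.

Section \ref{prelim} fixes the notation and describes the method. Section \ref{counts} proves the three results. Section \ref{examples} gives examples, and Section \ref{final} contains some final remarks.

\section{Preliminaries}\label{prelim}

\subsection{Dual quaternion Hermitian matrices}

Let $\mathbb H^n$ be the set of quaternion Hermitian matrices of order $n$. A dual quaternion Hermitian matrix has the form $A+B\varepsilon$, where $A,B\in\mathbb H^n$ and $\varepsilon^2=0$. We call $A$ its standard part and $B$ its dual part. For $A=(a_{ij})$, we write $\|A\|$ for the spectral norm, and
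\[
\|A\|_{\max}=\max_{i,j}|a_{ij}|,\qquad N(A)=\sum_{i\ne j}|a_{ij}|^2 .
\]
The matrix with a single entry $1$ in position $(i,j)$ is $E_{ij}$.

Every $A\in\mathbb H^n$ has $n$ real eigenvalues and an orthonormal basis of eigenvectors. The next statement follows from the Hoffman--Wielandt inequality \cite[Proposition 2.1]{CZ}.

\begin{proposition}\label{weyl}
Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A\in\mathbb H^n$, and let $d_1\ge\dots\ge d_n$ be its diagonal entries. Then $|\lambda_i-d_i|\le\sqrt{N(A)}$ for all $i$.
\end{proposition}

\subsection{The threshold Jacobi method}

A \emph{position} is an unordered pair of distinct indices, written $(k,l)$.

\begin{definition}\label{rot}
Let $A\in\mathbb H^n$ and $c=a_{kl}\ne0$. Put $u=c/|c|$ and $g=a_{ll}-a_{kk}$, and choose $\theta\in[-\pi/4,\pi/4]$ with $\cot2\theta=g/(2|c|)$. The \emph{rotation at} $(k,l)$ replaces $A$ by $A'=U^*AU$, where $U$ agrees with the identity except for
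\[
U_{kk}=U_{ll}=\cos\theta,\qquad U_{kl}=u\sin\theta,\qquad U_{lk}=-u^*\sin\theta .
\]
We call $|c|$ the \emph{pivot size}.
\end{definition}

Direct calculation gives $a'_{kl}=0$ and, for $j\ne k,l$,
\begin{equation}\label{update}
\begin{aligned}
a'_{kk}&=a_{kk}-|c|\tan\theta,& a'_{jk}&=a_{jk}\cos\theta-a_{jl}u^*\sin\theta,\\
a'_{ll}&=a_{ll}+|c|\tan\theta,& a'_{jl}&=a_{jk}u\sin\theta+a_{jl}\cos\theta .
\end{aligned}
\end{equation}
In particular, the two diagonal entries move apart, and
\begin{equation}\label{energy}
N(A')=N(A)-2|c|^2,\qquad |\theta|\le |c|/|g|\quad(g\ne0).
\end{equation}

\begin{remark}\label{conv}
The standard part of the Givens matrix in \cite[Propositions 3.1 and 3.2]{CZ} has the same columns as $U$, up to unit quaternion factors and up to their order, which is left open there. Unit factors conjugate all later matrices by diagonal unitary matrices, so they affect neither the diagonal nor the moduli of the entries. Interchanging the two columns renames two indices. This does not affect a worst case taken over all pivot choices. For statements about a fixed search order we use Definition \ref{rot}, that is, the customary smaller angle.
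\end{remark}

\begin{definition}\label{method}
Let $\delta\ge\eta>0$, $\rho\in(0,1)$ and $L=\lfloor\log_\rho(\eta/\delta)\rfloor$. The \emph{threshold Jacobi method} has stages $k=0,\dots,L$. In stage $k$, a position $(i,j)$ is \emph{admissible} if $|a_{ij}|\ge\delta\rho^k$, and rotations are applied at admissible positions until none is left.

A \emph{search order} is a linear order $\prec$ on the positions. The method \emph{follows} $\prec$ if every rotation is applied at the first admissible position. The \emph{row-wise} order is $(1,2),(1,3),\dots,(1,n),(2,3),\dots$, and the \emph{column-wise} order is $(1,2),(1,3),(2,3),(1,4),\dots$.
\end{definition}

Algorithm 2 of \cite{CZ} and STEP 1 of its Algorithm 3 apply this method to the standard part, whatever the dual part is. On the input $A\varepsilon$, STEPS 1 and 2 of Algorithm 3 are empty, and STEP 3 applies the method to $A$. Our results therefore apply to all three loops.

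By \eqref{energy}, stage $0$ has at most $N(A)/(2\delta^2)$ rotations. Stage $k\ge1$ starts with $N\le n^2(\delta\rho^{k-1})^2$, so it has at most $n^2/(2\rho^2)$ rotations. This is the argument of \cite{CZ} for \eqref{bound}.

\section{Iteration Counts of the Threshold Jacobi Method}\label{counts}

\subsection{A slow matrix of order four}

Let
\[
G=(g_{ij})=\begin{bmatrix}0&0&0&0\\0&20&0&40\\0&0&-1&10\\0&40&10&40\end{bmatrix}.
\]
Its characteristic polynomial is $\lambda(\lambda^3-59\lambda^2-960\lambda+1200)$. Hence its eigenvalues are $0$ and one number in each of $(-15,-14)$, $(1,2)$ and $(72,73)$.

For $A\in\mathbb H^4$, write $x=(x_2,x_3,x_4)=(a_{21},a_{31},a_{41})$ and $\|x\|_1=|x_2|+|x_3|+|x_4|$. Near $G$, a rotation at $(1,l)$ acts on $x$ to first order as a Gauss--Seidel relaxation $P_l$, where
\[
P_2x=(0,\,x_3,\,x_4-2x_2),\quad P_3x=(x_2,\,0,\,x_4+10x_3),\quad P_4x=(x_2-x_4,\,x_3-\tfrac14x_4,\,0).
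\]
The construction rests on the identities
\begin{equation}\label{idea}
P_3P_2P_4(0,0,y)=(0,0,-\tfrac12y),\qquad P_3P_2P_4P_2P_4(0,0,y)=(0,0,-\tfrac72y).
\end{equation}
The first product occurs when $|y|\ge4\delta$. For somewhat smaller $y$, the pivot of $P_3$ is below the threshold, that step is postponed, and the second product occurs. So the first row shrinks to the scale of the threshold but cannot pass it. Meanwhile, the rest of the matrix moves by only $O(\delta^2)$ per rotation.

In this subsection, $\tau>0$ is a sufficiently small absolute constant. The constants in $O(\cdot)$ do not depend on $\tau$, $\delta$ or $A$.

\begin{lemma}\label{local}
Let $A\in\mathbb H^4$ and $\|A-G\|_{\max}\le\tau^2$.
\begin{itemize}
\item[(a)] A rotation at $(1,l)$ gives $x'=P_lx+O(\tau^2|x_l|)$. It changes $a_{11}$ and each $a_{ij}$ with $i,j\ge2$ by $O(|x_l|\,\|x\|_1)$.
\item[(b)] A rotation at $(2,3)$ with pivot size $z$ gives $x_4'=x_4$ and $\|x'-x\|_1\le z(|x_2|+|x_3|)$. It changes every entry by $O(z)$.
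\end{itemize}
\end{lemma}

\begin{proof}
In (a), we have $g=g_{ll}+O(\tau^2)$, $|g|\ge1/2$ and $u^*=x_l/|x_l|$. Hence $\sin\theta=|x_l|/g+O(|x_l|^3)$ and $\cos\theta=1+O(|x_l|^2)$. Since $\|x\|_1\le3\tau^2$, formula \eqref{update} gives
\[
x_l'=0,\qquad x_j'=x_j-\frac{g_{jl}}{g_{ll}}x_l+O(\tau^2|x_l|)\quad(j\ne l),
\]
as well as the bound for the other entries. In (b), we have $|g|\ge20$, so $|\theta|\le z/20$. The claims follow from \eqref{update}.
\end{proof}

We call $(1,2)$, $(1,3)$ and $(2,3)$ the \emph{inner} positions.

\begin{lemma}\label{inner}
Consider consecutive rotations at inner positions, all applied to matrices with $\|A-G\|_{\max}\le\tau^2$. Suppose that the pivot sizes at $(2,3)$ sum to at most $\tau^2$. Let $x$ and $x'$ be the initial and final vectors, let $\Phi=|x_2|+|x_3|$, and let $S$ be the set of $l$ for which $(1,l)$ is used. Then the pivot sizes in the first row sum to at most $4\Phi$, and
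\[
x'=\Big(\prod_{l\in S}P_l\Big)x+O(\tau^2\Phi).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{local}, a rotation at $(1,l)$ lowers $|x_2|+|x_3|$ by at least half its pivot size. A rotation at $(2,3)$ multiplies this quantity by at most $1+z$. Hence it never exceeds $2\Phi$, and the pivot sizes in the first row sum to at most $2(\Phi+2\tau^2\Phi)\le4\Phi$.

It follows that the error terms in Lemma \ref{local}(a) and the changes of $x$ in Lemma \ref{local}(b) sum to $O(\tau^2\Phi)$. The maps $P_2$ and $P_3$ commute and are idempotent. So each error is propagated by one of $I,P_2,P_3,P_2P_3$, and the formula follows.
\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $\tau>0$ with the following property. Suppose that $A\in\mathbb H^4$ satisfies
\begin{equation}\label{open}
\|A-G\|_{\max}<\tau^3,\qquad |a_{12}|+|a_{13}|<\tau|a_{14}|,
\end{equation}
and let $0<\delta\le\frac23|a_{14}|$. Suppose that the method follows a search order in which
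\begin{equation}\label{pattern}
(1,2),(1,3)\ \prec\ (1,4)\ \prec\ (2,4),(3,4).
\end{equation}
Then stage $0$ contains at least $\tau^3\delta^{-2}$ rotations at $(1,4)$. Until these have been performed, the first row always contains an admissible position.
\end{theorem}

\begin{proof}
Call the current matrix \emph{controlled} if two conditions hold: $\|A-G\|_{\max}\le\tau^2$, and the current $|a_{23}|$ together with all earlier pivot sizes at $(2,3)$ sums to at most $\tau^2$. We first assume that every rotation is applied to a controlled matrix. We verify this assumption at the end.

An \emph{inner run} is a maximal, possibly empty, sequence of consecutive rotations at inner positions. It is finite by \eqref{energy}. By \eqref{pattern}, at its end we have $|x_2|,|x_3|<\delta$. If then $|x_4|\ge\delta$, the next rotation is at $(1,4)$.

Call the matrix \emph{ready} if
\[
|x_2|+|x_3|\le\tau|x_4|,\qquad |x_4|\ge\tfrac32\delta .
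\]
The input is ready. We describe one \emph{round}, which leads from a ready matrix to another. Let $y$ be the value of $x_4$ at its start, and write $\approx$ for equality up to $O(\tau|y|)$.

By Lemma \ref{inner}, $x\approx(0,0,y)$ throughout the first inner run. A rotation at $(1,4)$ follows and gives
\[
x\approx(-y,-\tfrac14y,0).
\]
The second inner run uses $(1,2)$, since otherwise $|x_2|>\delta$ at its end. There are two cases.

\emph{Case 1: this run also uses $(1,3)$.} Before the first use, $x_3\approx-y/4$. Hence $|y|\ge3.9\delta$. By Lemma \ref{inner}, the run ends with
\[
x_4\approx-\tfrac12y,\qquad |x_2|+|x_3|=O(\tau^2|y|).
\]
The round ends here.

\emph{Case 2: this run does not use $(1,3)$.} It ends with $x\approx(0,-y/4,2y)$ and $|x_3|<\delta$. Hence $|y|\le4.1\delta$. A rotation at $(1,4)$ follows and gives
\[
x\approx(-2y,-\tfrac34y,0).
\]
Since $\frac34|y|\ge\frac98\delta$, the third inner run uses both $(1,2)$ and $(1,3)$. It ends with
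\[
x_4\approx-\tfrac72y,\qquad |x_2|+|x_3|=O(\tau^2|y|).
\]
The round ends here.

Let $y'$ be the final value of $x_4$. In Case 1, $0.4|y|\le|y'|\le0.6|y|$, so $|y'|\ge1.56\delta$. In Case 2, $3|y|\le|y'|\le3.6|y|\le15\delta$. In both cases the new matrix is ready, and
\begin{equation}\label{ybound}
|y'|\le\max\{0.6|y|,\,15\delta\}.
\end{equation}

The first row contains an admissible position throughout the round. In the first inner run, $x_4\approx y$. In a later run, $x_2\approx-y$ or $-2y$ until $(1,2)$ is used. After that, $x_4\approx2y$ or $4y$ until $(1,3)$ has also been used, and from then on $x_4\approx y'$.

It remains to show that the matrices stay controlled during the first $R=\lceil\tau^3\delta^{-2}\rceil$ rounds. Let $y_0,y_1,\dots$ be the starting values of the rounds. Since $|y_0|<\tau^3$ and $\delta\le\frac23\tau^3$, inequality \eqref{ybound} gives
\[
|y_i|\le\max\{0.6^i\tau^3,\,15\delta\}\le10\tau^3,\qquad \sum_{i<R}|y_i|^2=O(\tau^6+R\delta^2)=O(\tau^3).
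\]
In round $i$, both $\|x\|_1$ and the sum of the pivot sizes in the first row are $O(|y_i|)$. By Lemma \ref{local}(a), the moduli of all changes that first-row rotations make to $a_{11}$ and to the $a_{ij}$ with $i,j\ge2$ sum to $O(\tau^3)$.

A rotation at $(2,3)$ resets $a_{23}$ to zero. So the pivot sizes at $(2,3)$, together with the current $|a_{23}|$, also sum to $O(\tau^3)$. Lemma \ref{local}(b) now gives $\|A-G\|_{\max}=O(\tau^3)$.

These estimates hold after any initial segment of the first $R$ rounds whose rotations were applied to controlled matrices. For small $\tau$, they show that the resulting matrix is controlled again. By induction, the assumption holds throughout. Each round contains a rotation at $(1,4)$, which completes the proof.
\end{proof}

Pattern \eqref{pattern} cannot be avoided by choosing a better search order once $n\ge9$.

\begin{corollary}\label{orders}
\leavevmode
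\begin{itemize}
\item[(i)] Let $n\ge4$, and let the method follow the row-wise or column-wise order. If the leading $4\times4$ block of $A\in\mathbb H^n$ satisfies \eqref{open}, then stage $0$ has at least $\tau^3\delta^{-2}$ rotations for every $0<\delta\le\frac23|a_{14}|$.
\item[(ii)] Let $n\ge9$. For every search order, there is a real symmetric matrix $A$ of order $n$ with $\|A\|_F\le100$ on which stage $0$ has at least $\tau^3\delta^{-2}$ rotations for every $0<\delta\le\tau^3/3$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Both orders satisfy \eqref{pattern}. As long as one of $(1,2),(1,3),(1,4)$ is admissible, they select the same position in $A$ as in its leading block. The effect of such a rotation on the block depends only on the block. Now apply Theorem \ref{main}.

(ii) Every set of three indices can be written in exactly one way as $\{h,a,c\}$ with $(h,a)\prec(h,c)\prec(a,c)$. Assign to it the ordered pair with first element $h$ and second element $c$. For $n\ge9$ we have $\binom n3>n(n-1)$, so two sets $\{h,a,c\}$ and $\{h,b,c\}$ receive the same pair. Then
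\[
(h,a),(h,b)\ \prec\ (h,c)\ \prec\ (a,c),(b,c).
\]
Place $G+\frac12\tau^3(E_{14}+E_{41})$ on the indices $h,a,b,c$, in this order, and put zeros elsewhere. These zeros persist, and Theorem \ref{main} applies.
\end{proof}

\subsection{The first stage in each dimension}

For $s\ge\sqrt2$, let $W_n(s)$ be the largest number of rotations in stage $0$, over all $A\in\mathbb H^n$ with $N(A)\le s^2\delta^2$ and all choices of admissible positions. By scaling, it does not depend on $\delta$. Clearly $W_2(s)=1$.

We need a discrete form of the Sturm comparison argument.

\begin{lemma}\label{sturm}
Let $K\ge2$ and $\kappa>0$. If $f_0,\dots,f_K>0$ and $f_{i+1}-2f_i+f_{i-1}\le-\kappa^2f_i$ for $0<i<K$, then $K\le\pi/\kappa$.
\end{lemma}

\begin{proof}
Put $\phi_i=\sin(\pi i/K)$. Summation by parts gives
\[
\sum_{i=1}^{K-1}(f_{i+1}-2f_i+f_{i-1})\phi_i
=f_0\phi_1+f_K\phi_{K-1}-4\sin^2\frac{\pi}{2K}\sum_{i=1}^{K-1}f_i\phi_i .
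\]
Hence $\kappa^2\le4\sin^2(\pi/(2K))\le\pi^2/K^2$.
\end{proof}

\begin{theorem}\label{three}
There are absolute constants $c,C>0$ such that, for all $s\ge\sqrt2$,
\[
cs\le W_3(s)\le Cs,\qquad cs^2\le W_n(s)\le s^2/2\quad(n\ge4).
\]
The lower bounds hold already for real matrices with $\|A\|_F\le s\delta$ and the row-wise order.
\end{theorem}

\begin{proof}
For bounded $s$, the lower bounds follow from the matrix $\delta(E_{12}+E_{21})$. For $n\ge4$ and large $s$, apply Corollary \ref{orders}(i) to $G+\frac12\tau^3(E_{14}+E_{41})$, padded with zeros, with $\delta=100/s$. The upper bound $s^2/2$ follows from \eqref{energy}. From now on, let $n=3$.

\emph{Upper bound.} For each rotation after the first, the previous pivot position holds a zero. Let $c_t$ be the pivot size of rotation $t$, and let $b_t$ be the modulus of the entry in the remaining position. Call the rotation \emph{short} if $c_t\le b_t/2$, and \emph{long} otherwise. A long rotation multiplies $N=2(c_t^2+b_t^2)$ by less than $4/5$. So there are $O(\log s)$ long rotations.

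Consider consecutive short rotations, numbered $0,\dots,M$, and put $\sigma=b_0/\delta\ge2$. We claim that $M+1=O(\sigma)$. This suffices, because the $j$th maximal sequence of short rotations has $\sigma\le(4/5)^{(j-1)/2}s$.

Put $r_t=c_t/b_t\le1/2$. Suppose that rotation $t<M$ is at $(h,i)$ and that the zero is at $(h,j)$. Afterwards,
\[
|a_{hj}|=b_t|\sin\theta_t|\le b_t\cos\theta_t=|a_{ij}|.
\]
Since rotation $t+1$ is short, it is at $(h,j)$. Thus $h$ stays fixed, the other two indices alternate, and
\begin{equation}\label{rb}
r_{t+1}=|\tan\theta_t|,\qquad b_{t+1}=b_t(1+r_{t+1}^2)^{-1/2}.
\end{equation}

Rotation $t$ moves each of $a_{hh}$ and $a_{ii}$ by $c_tr_{t+1}$. It increases their distance from $c_t(r_{t+1}^{-1}-r_{t+1})$ to $c_t(r_{t+1}^{-1}+r_{t+1})$. Rotation $t+1$ moves $a_{hh}$ by $c_{t+1}r_{t+2}$ and leaves $a_{ii}$ fixed. Therefore, for $t\le M-3$,
\[
c_{t+2}(r_{t+3}^{-1}-r_{t+3})\ge c_t(r_{t+1}^{-1}+r_{t+1})-c_{t+1}r_{t+2}.
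\]
Put $w_t=r_tr_{t+1}$ and $q_t=w_{t+1}/w_t=r_{t+2}/r_t$. Dividing by $c_t/r_{t+1}$ gives
\[
\frac{b_{t+2}}{b_t}\,\frac{q_t}{q_{t+1}}\,(1-r_{t+3}^2)\ge1+r_{t+1}^2-\frac{b_{t+1}}{b_t}\,r_{t+1}^2q_t .
\]
If $q_t\le9/8$, then \eqref{rb} yields
\[
\frac{q_t}{q_{t+1}}\ge(1+r_{t+1}^2)^{1/2}(1+r_{t+2}^2)^{1/2}\big(1-\tfrac18r_{t+1}^2\big).
\]
For $0\le r\le1/2$, we have $\frac12\ln(1+r^2)\ge\frac25r^2$ and $\ln(1-\frac18r^2)\ge-\frac17r^2$. Hence $q_t\le9/8$ implies
\begin{equation}\label{concave}
\ln q_{t+1}-\ln q_t\le-\tfrac14(r_{t+1}^2+r_{t+2}^2)\le-\tfrac12w_{t+1}.
\end{equation}

We may assume that $M\ge3$. Since $c_t\ge\delta$ and $b_t\le b_0$, we have $\sigma^{-2}\le w_t\le1/4$. Let $t_0$ be the first index with $q_{t_0}\le9/8$, and put $t_0=M-1$ if there is none. Before $t_0$, the sequence $w_t$ grows geometrically, so $t_0=O(\log\sigma)$. By induction, \eqref{concave} holds for $t_0\le t\le M-3$.

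Let $K=M-1-t_0$ and $f_i=1+\ln(\sigma^2w_{t_0+i})$ for $0\le i\le K$. Then $f_i\ge1$ and $w_{t_0+i}=\sigma^{-2}e^{f_i-1}\ge\sigma^{-2}f_i$. Thus \eqref{concave} gives
\[
f_{i+1}-2f_i+f_{i-1}\le-\frac{f_i}{2\sigma^2}\qquad(0<i<K).
\]
By Lemma \ref{sturm}, $K\le\sqrt2\,\pi\sigma$. This proves the claim.

\emph{Lower bound.} For large $s$, take $\delta=3/s$, the row-wise order, and
\[
A=\begin{bmatrix}0&2\delta&0\\2\delta&1&1\\0&1&-1\end{bmatrix}.
\]
Let $\kappa>0$ be a small absolute constant. Suppose that $t+1\le\kappa/\delta$, and that rotations $0,\dots,t$ alternate between $(1,2)$ and $(1,3)$ with pivot sizes $c_0,\dots,c_t\in[\delta,4\delta]$. Each of them changes the diagonal and $|a_{23}|$ by $O(\delta^2)$. The nonzero off-diagonal entry left in the first row therefore has modulus
\[
c_{t+1}=b_t|\sin\theta_t|=c_t\big(1+O((t+1)\delta^2)\big).
\]
The same estimate holds at the earlier steps, so $|\ln(c_{t+1}/c_0)|=O((t+1)^2\delta^2)\le\ln2$. Since $c_0=2\delta$, we get $c_{t+1}\in[\delta,4\delta]$. By induction, the stage has at least $\lfloor\kappa/\delta\rfloor$ rotations.
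\end{proof}

\subsection{The later stages}

For $L\ge1$, let $T_n(L,\rho)$ be the largest total number of rotations in stages $1,\dots,L$, over all $A\in\mathbb H^n$ and all choices of admissible positions. It does not depend on $\delta$, so we take $\delta=1$.

For the upper bound we use a version of Wilkinson's estimate for almost diagonal matrices with close eigenvalues \cite{W68}. We include a proof that is valid over the quaternions.

\begin{lemma}\label{cluster}
Let $A\in\mathbb H^n$ and $N(A)\le\omega^2$. Suppose that some eigenvalues lie in an interval of length at most $w$, and that all others have distance at least $g>0$ from it, where $2\omega+w\le g/2$. Match the indices to the eigenvalues as in Proposition \ref{weyl}. If $i\ne j$ are both matched to eigenvalues in the interval, then $|a_{ij}|\le2w+4\omega^2/g$.
\end{lemma}

\begin{proof}
Shift $A$ so that the interval contains $0$. Partition $A$ into blocks, with $A_{11}$ on the indices matched to the interval. Let $X$ consist of the corresponding orthonormal eigenvectors, with blocks $X_1$ and $X_2$. Then $AX=X\Lambda$, where $\Lambda$ is real diagonal and $\|\Lambda\|\le w$.

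The diagonal entries of $A_{22}$ have modulus at least $g-\omega$. So its singular values are at least $g-2\omega$. The equation $A_{22}X_2-X_2\Lambda=-A_{21}X_1$ gives
\[
\|X_2\|\le\frac{\omega}{g-2\omega-w}\le\frac{2\omega}{g}\le\frac12 .
\]
Hence the square matrix $X_1$ satisfies $\|X_1^{-1}\|\le2$. Finally, $A_{11}X_1=X_1\Lambda-A_{12}X_2$ gives $\|A_{11}\|\le2(w+2\omega^2/g)$.
\end{proof}

\begin{theorem}\label{later}
Let $n\ge4$ and $L\ge1$.
\begin{itemize}
\item[(i)] If $\rho\le1/(8n^2)$, then
\[
T_n(L,\rho)\le\frac{n^2\min\{L,4n\}}{2\rho^2}+\frac{n^2L}{\rho}.
\]
\item[(ii)] There are an absolute constant $c>0$ and a number $\rho_0(n)>0$ such that, for $\rho\le\rho_0(n)$,
\[
T_n(L,\rho)\ge\frac{c\,n^2\min\{L,n\}}{\rho^2}.
\]
\end{itemize}
In particular, if $\rho$ satisfies both conditions and $L\le n/\rho$, then $T_n(L,\rho)$ is of order $n^2\min\{L,n\}/\rho^2$.
\end{theorem}

\begin{proof}[Proof of {\rm(i)}]
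Call stage $k$ \emph{critical} if some gap between consecutive eigenvalues lies in $[\rho^{k+1},\rho^{k-3})$. Each gap makes at most four stages critical, and each stage has at most $n^2/(2\rho^2)$ rotations. It therefore suffices to show that a noncritical stage has at most $n^2/\rho$ rotations.

In a noncritical stage $k$, the eigenvalues form clusters of width at most $w=n\rho^{k+1}$, separated by at least $g=\rho^{k-3}$. Throughout the stage, $N(A)\le\omega^2$ with $\omega=n\rho^{k-1}$. By Lemma \ref{cluster}, an off-diagonal entry within a cluster has modulus at most $6n^2\rho^{k+1}<\rho^k$. So every admissible position joins two different clusters. Its diagonal entries differ by at least $g-2\omega\ge g/2$, and a rotation with pivot size $p$ has $|\theta|\le2p/g$.

Let $S=\sum_{i<j}|a_{ij}|$. By the Cauchy--Schwarz inequality, $S\le n\omega/2$. By \eqref{update},
\[
S'\le S-p+|\theta|S\le S-p(1-n^2\rho^2)\le S-\tfrac12\rho^k .
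\]
Hence the stage has at most $n\omega/\rho^k=n^2/\rho$ rotations.
\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
We spread copies of the slow block over the whole matrix, at different scales. Each stage collects one copy into four indices and then applies Theorem \ref{main}. In this proof $n$ is fixed and $\rho\to0$. The constants in $O(\cdot)$ and the rates in $o(\cdot)$ may depend on $n$.

\emph{The matrix.} Let $m=\lfloor n/4\rfloor$. After padding with zeros, it suffices to construct a real matrix of order $4m$. Its indices are pairs $[a,j]$ with $1\le a\le4$ and $1\le j\le m$. We call $j$ the \emph{layer}. Put
\[
H=G+100I+\tfrac12\tau^3(E_{14}+E_{41}).
\]
This matrix is positive definite, its entries have modulus at most $140$, and $H-100I$ satisfies the open conditions \eqref{open}.

Let $f_k\in\mathbb R^m$ be the unit vector whose first $k-1$ coordinates vanish and whose other coordinates are equal and positive. Apply plane rotations in the planes $(k,k+1),\dots,(k,m)$ to $f_k$, each moving all the weight in its plane to coordinate $k$, with positive sign. This defines an orthogonal matrix $F_k$ of Helmert type with $F_k^Tf_k=e_k$. Put $\Pi_0=I$ and $\Pi_k=F_1\cdots F_k$. The vectors
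\[
v_k=\Pi_{k-1}f_k=\Pi_ke_k=\Pi_me_k
\]
are orthonormal. Define
\[
A=\sum_{k=1}^m\rho^{k-1}\beta_k\,H\otimes v_kv_k^T,\qquad \beta_k=\frac{m-k+1}{280}.
\]
The matrix $A$ is positive semidefinite. The entries of $\beta_kH\otimes f_kf_k^T$ have modulus at most $1/2$. In particular, stage $0$ is empty for small $\rho$.

\emph{An estimate for the unused layers.} Let $0\le k<m$, and let $B_k$ be the sum of the first $k$ terms of $A$. Let $V_k$ consist of the columns of $I_4\otimes\Pi_k$ in layers $>k$. These form an orthonormal basis of $\ker B_k$. The nonzero eigenvalues of $B_k$ are at least $c_1\rho^{k-1}$, with $c_1>0$ independent of $\rho$.

Write the current matrix as $Q^TAQ$, with $Q$ orthogonal, and let $\mu$ be its largest off-diagonal modulus. Let $Q_k$ consist of the columns of $Q$ in layers $>k$, and put $\zeta=\|Q_k-V_k\|$. We claim that, if $\zeta\le1/2$, then
\begin{equation}\label{rest}
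Q_k^TAQ_k=\rho^k\beta_{k+1}H\otimes f_{k+1}f_{k+1}^T+O(\zeta\mu+\zeta\rho^k+\rho^{k+1}),
\end{equation}
where the first term is restricted to layers $>k$.

To see this, let $\bar Q$ consist of the other columns of $Q$. Put $Y=Q_k^TB_kQ_k$ and $Z=\bar Q^TB_kQ_k$. Since $\|A-B_k\|=O(\rho^k)$, we have $\|Z\|=O(\mu+\rho^k)$. Since $V_k^TB_k=0$,
\[
\|Y\|=\|(Q_k-V_k)^TB_kQ_k\|\le\zeta(\|Y\|+\|Z\|).
\]
So $\|Y\|\le2\zeta\|Z\|$. Also, $V_k^Tv$ has the required form on the remaining terms: $V_k^T(A-B_k)V_k$ equals the first term of \eqref{rest} up to $O(\rho^{k+1})$. Replacing $V_k$ by $Q_k$ in this product adds $O(\zeta\rho^k)$. This proves \eqref{rest}.

\emph{The pivots.} We choose the pivots so that $Q_k=V_k+o(1)$ at the end of each stage $k<m$. This holds for $k=0$. Let $1\le k\le\min\{L,m\}$, and assume it for $k-1$. At the start of stage $k$ we have $\mu<\rho^{k-1}$. By \eqref{rest}, the block in layers $\ge k$ is
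\[
\rho^{k-1}\big(\beta_kH\otimes f_kf_k^T+o(1)\big).
\]
The stage has three steps.

\emph{Step 1.} For each $a$, rotate $[a,k]$ against $[a,k+1],\dots,[a,m]$ in turn. After division by $\rho^{k-1}$, each $2\times2$ pivot block converges to a matrix of rank one with positive entries. So the pivot is admissible for small $\rho$, and the limiting block has distinct eigenvalues. By Remark \ref{conv}, we may put the larger eigenvalue at $[a,k]$ and choose the signs of the eigenvectors. The rotations then converge to the factors of $F_k$. Afterwards, the block in layers $\ge k$ is
\begin{equation}\label{merged}
\rho^{k-1}\big(\beta_kH\otimes e_ke_k^T+o(1)\big),
\end{equation}
and $Q_k=V_k+o(1)$ if $k<m$.

\emph{Step 2.} Divide the $4\times4$ block in layer $k$ by $\rho^{k-1}\beta_k$ and subtract $100I$. By \eqref{merged}, the result converges to $H-100I$, so it satisfies \eqref{open}. The scaled threshold is $\rho/\beta_k\to0$. Theorem \ref{main} supplies at least $\tau^3\beta_k^2/\rho^2$ admissible rotations within layer $k$, which we perform. They change neither $Q_k$ nor the block in layers $>k$.

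\emph{Step 3.} Finish the stage by always choosing an off-diagonal entry of largest modulus, with the rotations of Definition \ref{rot}. We must check that $\zeta=o(1)$ is preserved when $k<m$. Since $N=O(\rho^{2k-2})$, relation \eqref{energy} shows that the $t$th pivot size of this step is $O(\rho^{k-1}\gamma^t)$, where $\gamma=\gamma(n)<1$.

Fix a small $\zeta_0=\zeta_0(n)>0$, and consider the rotations made while $\zeta\le\zeta_0$. For each of them $\mu\ge\rho^k$. By \eqref{rest}, all entries in layers $>k$ have modulus at most
\[
\tfrac12\rho^k+O(\zeta_0\mu+\rho^{k+1})<\mu .
\]
So the pivot has an index $i$ in a layer $\le k$. If its other index $j$ is also in such a layer, then $Q_k$ does not change.

Suppose that $j$ is in a layer $>k$, and write $a_{ii},a_{ij},a_{jj}$ for the current entries. The column $q_i$ of $Q$ is orthogonal to $Q_k$, so $\|V_k^Tq_i\|\le\zeta_0$. Hence
\[
a_{ii}\ge q_i^TB_kq_i\ge\tfrac12c_1\rho^{k-1}.
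\]
By \eqref{merged}, the diagonal entries in layers $>k$ are $o(\rho^{k-1})$ at the start of Step 3. The rotations under consideration can only decrease them, since they move the two diagonal entries apart. Thus $a_{jj}=o(\rho^{k-1})$, uniformly in $t$. Positive semidefiniteness gives $|a_{ij}|^2\le a_{ii}a_{jj}$. Therefore
\[
|\theta_t|\le\frac{2|a_{ij}|}{a_{ii}}\le\min\{\xi,\,C_1\gamma^t\},
\]
where $\xi=o(1)$ and $C_1=C_1(n)$ do not depend on $t$. The rotation changes $Q_k$ by at most $|\theta_t|$, and $\sum_t\min\{\xi,C_1\gamma^t\}=o(1)$. So, for small $\rho$, the number $\zeta$ never reaches $\zeta_0$ and is $o(1)$ at the end of the stage. This completes the induction.

\emph{The count.} Put $K=\min\{L,m\}$. Step 2 alone gives
\[
T_n(L,\rho)\ge\frac{\tau^3}{280^2\rho^2}\sum_{k=1}^K(m-k+1)^2\ge\frac{\tau^3Km^2}{3\cdot280^2\rho^2}.
\]
Since $m\ge n/7$, this proves (ii). At most $m$ stages enter the construction, so $\rho_0$ depends only on $n$.
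\end{proof}

\section{Examples}\label{examples}

The statements in this section follow from the results above and involve no floating-point computation.

\subsection{An integer matrix}

The value $\delta=1$ is used in \cite[Corollary 3.8]{CZ} and in the experiments of that paper. For a positive integer $m$, let
\[
A_m=\begin{bmatrix}0&0&0&2\\0&20m&0&40m\\0&0&-m&10m\\2&40m&10m&40m\end{bmatrix}.
\]
If $m>2\tau^{-3}$, then Theorem \ref{main} applies to $A_m/m$ with threshold $1/m$. So with $\delta=1$ and the row-wise or column-wise order, the first stage on $A_m+B\varepsilon$ has at least $\tau^3m^2$ rotations, for every dual part $B$. This count is exponential in the number of digits of $A_m$. Largest-entry pivoting multiplies $N$ by at most $5/6$ per rotation and reaches the same threshold in $O(\log m)$ rotations.

Table \ref{tab} lists the first rotations in the limit $m\to\infty$, starting from $x=(0,0,2)$. The first five form the expanding product in \eqref{idea}, and the next three form the contracting one.

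\begin{table}[h]
\centering
\caption{Limiting values of $x$ after each rotation on $A_m$, with $\delta=1$.}\label{tab}
\begin{tabular}{|c|cccccccc|}
\hline
position&$(1,4)$&$(1,2)$&$(1,4)$&$(1,2)$&$(1,3)$&$(1,4)$&$(1,2)$&$(1,3)$\\ \hline
$x_2$&$-2$&$0$&$-4$&$0$&$0$&$7$&$0$&$0$\\
$x_3$&$-1/2$&$-1/2$&$-3/2$&$-3/2$&$0$&$7/4$&$7/4$&$0$\\
$x_4$&$0$&$4$&$0$&$8$&$-7$&$0$&$-14$&$7/2$\\ \hline
\end{tabular}
\end{table}

\subsection{Random matrices}

Fix $n\ge4$. Let $A$ have an everywhere positive density on $\mathbb H^n$ and a finite second moment, as a Gaussian matrix does. With positive probability, its leading block satisfies \eqref{open} and $|a_{14}|>\tau^3/2$. By Corollary \ref{orders}(i) and \eqref{bound}, the expected length of stage $0$ under the row-wise or column-wise order is $\Theta(\delta^{-2})$ as $\delta\to0$. The probability involved may be extremely small, so this does not describe a typical sample.

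\section{Final Remarks}\label{final}

For $n\ge4$, the term $\|A\|_F^2/(2\delta^2)$ in the bound of Chen and Zhang has the right order. It is attained up to a constant on an open set of matrices under the two usual search orders, and on some matrix under every search order when $n\ge9$. For $n=3$, the exponent drops from two to one. The later stages cost order $n^2\min\{L,n\}/\rho^2$ in the worst case when $n\ge4$, $\rho$ is small in terms of $n$, and $L\le n/\rho$.

In practice, the first threshold should therefore be scaled with the matrix. If $\delta\ge\rho\max_{i\ne j}|a_{ij}|$, the first stage has at most $n^2/(2\rho^2)$ rotations, like the later ones. For a moderate $\rho$, this removes the slowdown.

We have not optimized the constants, and $\tau$ is small. The lower bound of Theorem \ref{later} uses the freedom to choose the pivots, and we do not know whether a fixed search order attains it. We also do not know whether Corollary \ref{orders}(ii) extends to all search orders for $4\le n\le8$.

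\begin{thebibliography}{99}

\bibitem{BP} K. W. Brodlie and M. J. D. Powell, \emph{On the convergence of cyclic Jacobi methods}, J. Inst. Math. Appl. \textbf{15} (1975), 279--287.

\bibitem{CZ} Y. Chen and L. Zhang, \emph{Generalized Jacobi method for computing eigenvalues of dual quaternion Hermitian matrices}, arXiv:2405.13649, 2024.

\bibitem{CQ} C. Cui and L. Qi, \emph{A power method for computing the dominant eigenvalue of a dual quaternion Hermitian matrix}, J. Sci. Comput. \textbf{100} (2024).

\bibitem{DLSW} J. Demmel, H. Luo, R. Schneider, and Y. Wang, \emph{Minimizing the arithmetic and communication complexity of Jacobi's method for eigenvalues and singular values: Part one -- serial algorithms}, arXiv:2506.03466, 2025.

\bibitem{DS} I. Detherage and R. Shah, \emph{A unified perspective on orthogonalization and diagonalization}, arXiv:2505.02023, 2025.

\bibitem{DLW} W. Ding, Y. Li, and M. Wei, \emph{Jacobi method for dual quaternion Hermitian eigenvalue problems and applications}, J. Appl. Math. Comput. \textbf{70} (2024).

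\bibitem{DWD} S.-Q. Duan, Q.-W. Wang, and X.-F. Duan, \emph{On Rayleigh quotient iteration for dual quaternion Hermitian eigenvalue problem}, arXiv:2310.20290, 2023.

\bibitem{FH} G. E. Forsythe and P. Henrici, \emph{The cyclic Jacobi method for computing the principal values of a complex matrix}, Trans. Amer. Math. Soc. \textbf{94} (1960), 1--23.

\bibitem{M} W. F. Mascarenhas, \emph{On the convergence of the Jacobi method for arbitrary orderings}, SIAM J. Matrix Anal. Appl. \textbf{16} (1995), 1197--1209.

\bibitem{PT} D. A. Pope and C. Tompkins, \emph{Maximizing functions of rotations: experiments concerning speed of diagonalization of symmetric matrices using Jacobi's method}, J. ACM \textbf{4} (1957), 459--466.

\bibitem{QL} L. Qi and Z. Luo, \emph{Eigenvalues and singular values of dual quaternion matrices}, arXiv:2111.12211, 2021.

\bibitem{QWL} L. Qi, X. Wang, and Z. Luo, \emph{Dual quaternion matrices in multi-agent formation control}, Commun. Math. Sci. \textbf{21} (2023).

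\bibitem{SN} N. Shao and Y. Nakatsukasa, \emph{Accelerating preconditioned Jacobi methods via perturbation-inspired pivoting}, arXiv:2607.23187, 2026.

\bibitem{W62} J. H. Wilkinson, \emph{Note on the quadratic convergence of the cyclic Jacobi process}, Numer. Math. \textbf{4} (1962), 296--300.

\bibitem{W68} J. H. Wilkinson, \emph{Almost diagonal matrices with multiple or close eigenvalues}, Linear Algebra Appl. \textbf{1} (1968), 1--12.

\end{thebibliography}

\end{document}
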